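\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\tilde V}
\newcommand{\LL}{\mathcal L}
\newcommand{\Vol}{\mathrm{Vol}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Mixed volumes of overlapping arcs of the Wiener spiral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a compact interval $I\subset[0,\infty)$, let $K_I$ be the closed convex hull in $L^2$ of the arc $\{\one_{[0,t]}\colon t\in I\}$ of the Wiener spiral. Gao and Vitale found the intrinsic volumes of one such set, and Dospolova found the mixed volume of two orthogonal ones. We prove that for arbitrary, possibly overlapping, intervals
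\[
\V(K_{I_1},\dots,K_{I_k})=\frac1{k!}\,\Vol_k\Big\{x\in\R^k\colon \sum_{i\in A}x_i^2\le\Big|\bigcup_{i\in A}I_i\Big|\ \text{ for all }A\subset\{1,\dots,k\}\Big\}.
\]

The formula comes from an identity for the mean mixed volume of the convex hulls of a single walk with exchangeable increments, observed on several time intervals. We obtain analogues for the Brownian bridge spiral and for L\'evy processes with finite mean. As an application, we compute the intrinsic volumes of the set of non-increasing functions on $[0,1]$ lying between two given bounded non-increasing functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mixed volumes in a Hilbert space}
Let $\V_d$ denote the mixed volume of $d$ non-empty convex compact sets in $\R^d$, normalized by $\V_d(K,\dots,K)=\Vol_d(K)$. We write $B^d$ for the unit ball and $\kappa_d$ for its volume. For convex compact sets $K_1,\dots,K_k\subset\R^d$, $k\le d$, the number
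\begin{equation}\label{def}
\V(K_1,\dots,K_k):=\frac{\binom dk}{\kappa_{d-k}}\,\V_d(K_1,\dots,K_k,B^d,\dots,B^d)
\end{equation}
does not change when $\R^d$ is embedded in a larger space. Dospolova \cite{D} used this to define the \textit{mixed volume} $\V(K_1,\dots,K_k)$ of convex subsets of a separable Hilbert space, as the supremum of \eqref{def} over their finite-dimensional convex compact subsets. The diagonal value $V_k(K)=\V(K,\dots,K)$ is the $k$th \textit{intrinsic volume} in the sense of Sudakov and Chevet.

\subsection{The theorems of Gao--Vitale and Dospolova}
Kolmogorov's \textit{Wiener spiral} is the curve $t\mapsto\one_{[0,t]}$ in $L^2[0,\infty)$. For a compact interval $I\subset[0,\infty)$ put
\[
K_I:=\overline{\conv}\,\{\one_{[0,t]}\colon t\in I\}.
\]

\begin{thm}[Gao and Vitale \cite{GV}]\label{thGV}
For all $k$ we have $V_k(K_{[0,1]})=\kappa_k/k!$.
\end{thm}

\begin{thm}[Dospolova \cite{D}]\label{thD}
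We have $\V(K_{[0,1]},K_{[1,2]})=2$.
\end{thm}

The pair of orthogonal spirals used in \cite{D} differs from ours by a time reversal on $[1,2]$ and a translation of the second set.

In the first theorem the arcs coincide, and in the second they do not overlap. We ask what happens in between: \textit{what is the mixed volume of $k$ arbitrary arcs?} After multiplication by $k!$, Theorem \ref{thGV} gives the volume of a ball, while Theorem \ref{thD} gives the area of the square $[-1,1]^2$. We will see that in general one gets the volume of an intersection of round cylinders, one for each subfamily of the arcs.

\subsection{Convex hulls of random walks}
By the extension of Tsirelson's theorem proved in \cite{D},
\[
\V(K_{I_1},\dots,K_{I_k})=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\V_k\big(\conv W(I_1),\dots,\conv W(I_k)\big),
\]
where $W$ is a standard Brownian motion in $\R^k$. So our question concerns several hulls built from the same random path.

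The mean intrinsic volumes of a single hull are well understood. For random walks they were found by Spitzer and Widom \cite{SW}, Barndorff-Nielsen and Baxter \cite{BB}, and Vysotsky and Zaporozhets \cite{VZ}. For Brownian motion see \cite{El,KZ}, and for stable processes see \cite{MW}.

The work closest to ours is that of Bolotin and Zaporozhets \cite{BZ}. They computed the mean mixed volumes of the hulls of \textit{independent} walks and L\'evy processes, each hull being repeated any number of times. For the Wiener spiral, this covers the families in which any two intervals either coincide or have disjoint interiors. Their proof rests on an identity that averages a valuation over the rearrangements of one walk. For overlapping intervals it does not apply, since rearranging the steps of one hull deforms the others. To our knowledge, no general formula was known in this case, even for planar walks.

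\section{Main results}

\subsection{Arcs of the Wiener spiral}
We write $[k]=\{1,\dots,k\}$ and $\N=\{1,2,\dots\}$. The symbol $|\cdot|$ stands both for length and for the Euclidean norm. Let $I_1,\dots,I_k$ be compact intervals of a line, or closed arcs of a circle (the whole circle is allowed). Put
\begin{gather*}
r(A):=\Big|\bigcup_{i\in A}I_i\Big|,\qquad A\subset[k],\\
P=P(I_1,\dots,I_k):=\Big\{t\in[0,\infty)^k\colon \sum_{i\in A}t_i\le r(A)\text{ for all }A\subset[k]\Big\},\\
D=D(I_1,\dots,I_k):=\{x\in\R^k\colon (x_1^2,\dots,x_k^2)\in P\}.
\end{gather*}
The polytope $P$ is the \textit{polymatroid} with rank function $r$.

\begin{thm}\label{main}
For all $k\in\N$ and all compact intervals $I_1,\dots,I_k\subset[0,\infty)$,
\[
\V(K_{I_1},\dots,K_{I_k})=\frac1{k!}\,\Vol_k\big(D(I_1,\dots,I_k)\big).
\]
\end{thm}

Thus the mixed volume depends only on the lengths of the unions. For example, it does not change when one of two arcs slides inside the other, although the resulting pairs of sets are in general not congruent.

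For $k=2$ the set $D$ is the intersection of a rectangle and a disc. If $|I|=a$, $|J|=b$ and $|I\cup J|=u>0$, we get
\[
\V(K_I,K_J)=\sqrt{a(u-a)}+\sqrt{b(u-b)}+u\Big(\arcsin\sqrt{\frac au}+\arcsin\sqrt{\frac bu}-\frac\pi2\Big).
\]
When $I$ and $J$ have a common left endpoint, this value can also be extracted, by Cauchy's formula, from the two-time correlation of the Brownian maximum \cite{BKMO}.

\begin{cor}\label{extr}
Among intervals of prescribed positive lengths, $\V(K_{I_1},\dots,K_{I_k})$ is minimal exactly when the intervals form a chain under inclusion, and maximal exactly when their interiors are pairwise disjoint.
\end{cor}

The \textit{Brownian bridge spiral} $t\mapsto\one_{[0,t]}-t$, $t\in[0,1]$, is a closed curve in $L^2[0,1]$. For an arc $I$ of the circle $\R/\Z$, let $K_I^\circ$ be the closed convex hull of the corresponding part of this curve.

\begin{thm}\label{bridge}
For all $k\in\N$ and all closed arcs $I_1,\dots,I_k\subset\R/\Z$,
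\[
\V(K^\circ_{I_1},\dots,K^\circ_{I_k})=\frac1{k!}\int_{D(I_1,\dots,I_k)}\sqrt{1-|x|^2}\,dx.
\]
\end{thm}

If every arc is the whole circle, this is Gao's value $\kappa_{k+1}/(2\,k!)$, see \cite{G}.

\subsection{Random walks and L\'evy processes}
Both theorems follow from a discrete identity that does not involve the Gaussian distribution. Throughout, $1\le k\le d$, and $\LL=(L_{k+1},\dots,L_d)$ is an arbitrary list of non-random non-empty convex compact sets in $\R^d$.

\begin{thm}\label{walk}
Let $\xi_1,\dots,\xi_n$ be exchangeable random vectors in $\R^d$. Put $S_0=0$, $S_j=\xi_1+\dots+\xi_j$, and let $C_I$ be the convex hull of the points $S_j$ with $j\in I$. For all intervals $I_1,\dots,I_k\subset[0,n]$ with integer endpoints,
\begin{equation}\label{walkeq}
\E\V_d(C_{I_1},\dots,C_{I_k},\LL)=\sum_{(\ell_1,\dots,\ell_k)\in P\cap\N^k}\frac{\E\V_d([0,Y_1],\dots,[0,Y_k],\LL)}{\ell_1\cdots\ell_k},
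\end{equation}
where $Y_i=S_{\ell_1+\dots+\ell_i}-S_{\ell_1+\dots+\ell_{i-1}}$ and both sides may be infinite. If $S_n=0$ almost surely, then \eqref{walkeq} also holds for all closed arcs of $\R/n\Z$ with integer endpoints.
\end{thm}

No general position assumption is needed. For $k=d$ the numerator in \eqref{walkeq} equals $\E|\det(Y_1,\dots,Y_d)|/d!$.

\begin{thm}\label{levy}
Let $X$ be a c\`adl\`ag L\'evy process in $\R^d$ with $\E|X(1)|<\infty$, and let $X_1,\dots,X_k$ be its independent copies. Put $Z_I=\overline{\conv}\,X(I)$. For all compact intervals $I_1,\dots,I_k\subset[0,\infty)$,
\[
\E\V_d(Z_{I_1},\dots,Z_{I_k},\LL)=\int_P\frac{\E\V_d([0,X_1(t_1)],\dots,[0,X_k(t_k)],\LL)}{t_1\cdots t_k}\,dt<\infty.
\]
If $X$ is strictly $\alpha$-stable, $1<\alpha\le2$, the right-hand side equals
\[
\Big(\frac\alpha2\Big)^k\,\Vol_k\{x\colon(|x_1|^\alpha,\dots,|x_k|^\alpha)\in P\}\cdot\E\V_d([0,X_1(1)],\dots,[0,X_k(1)],\LL).
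\]
\end{thm}

\begin{rem}
For $I_1=\dots=I_k$ the polytope $P$ is a simplex. Applying this case to several independent processes in turn, with the other sets placed in $\LL$ by conditioning, one recovers Theorems 3.1 and 3.5 of \cite{BZ}.
\end{rem}

\begin{rem}
Let $n=k=d$, and let the steps be the randomly permuted vectors of an orthonormal basis. Then \eqref{walkeq} says that $d!\,\V_d(C_{I_1},\dots,C_{I_d})$ is $1$ if $r(A)\ge\#A$ for all $A$, and $0$ otherwise. This is a special case of Postnikov's formula for the mixed volumes of faces of a simplex \cite{P}.
\end{rem}

\subsection{Example: monotone functions between two envelopes}
Consider non-increasing functions $F\le G$ from $[0,1]$ to $[0,c]$. Any bounded pair takes this form after adding a constant. Put
\[
M(F,G):=\{g\in L^2[0,1]\colon g\text{ is non-increasing and }F\le g\le G\text{ a.e.}\}.
\]
This is an infinite-dimensional version of the polytopes whose volumes were studied by Pitman and Stanley \cite{PS}. For $y\in[0,c]$ let
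\[
a(y)=|\{F>y\}|,\qquad b(y)=|\{G>y\}|,\qquad I(y)=[a(y),b(y)].
\]

\begin{thm}\label{band}
For all $k\in\N$,
\begin{equation}\label{bandeq}
V_k(M(F,G))=\frac1{k!}\int_{[0,c]^k}\Vol_k\big(D(I(y_1),\dots,I(y_k))\big)\,dy.
\end{equation}
In particular, if $G(t)=p+q(1-t)$ with $p,q\ge0$ and $p+q>0$, then
\begin{equation}\label{linear}
V_k(M(0,G))=\frac{\kappa_k}{k!}\,(p+q)^{k-1}\Big(p+\frac{2q}{k+2}\Big).
\end{equation}
\end{thm}

The plan of the paper is as follows. Section \ref{prelim} contains a localization lemma for mixed volumes and an operation that shortens a family of intervals. In Section \ref{secwalk} we prove Theorem \ref{walk}. The idea is to cut an edge out of the hull with the \textit{shortest} time interval. In the directions normal to that edge, the other hulls then look like hulls of the remaining walk over intervals that do not depend on where the cut was made. Section \ref{seccont} passes to continuous time, and Section \ref{secband} treats the example.

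\section{Preliminaries}\label{prelim}

\subsection{Properties of mixed volumes}
The mixed volume in $\R^d$ is symmetric, Minkowski multilinear, monotone, continuous, and invariant under separate translations of its arguments. Let $h_Q$ be the support function of $Q$, and let $Q^u$ be the face of $Q$ on which $\langle\cdot,u\rangle$ is maximal. We need two standard formulae \cite[Sections 5.1 and 5.3]{S}. For polytopes,
\begin{equation}\label{rec}
d\,\V_d(Q_1,\dots,Q_d)=\sum_{|u|=1}h_{Q_1}(u)\,\V_{d-1}(Q_2^u,\dots,Q_d^u),
\end{equation}
where only the vectors $u$ with $\dim(Q_2^u+\dots+Q_d^u)=d-1$ can contribute. For convex compact sets and $y\ne0$,
\begin{equation}\label{proj}
d\,\V_d(Q_1,\dots,Q_{d-1},[0,y])=|y|\,\V_{d-1}(Q_1|y^\perp,\dots,Q_{d-1}|y^\perp),
\end{equation}
where $Q|y^\perp$ is the orthogonal projection.

We also use the following approximation property from \cite{D}.

\begin{lm}\label{approx}
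Let $K_1,\dots,K_k$ be convex sets in a Hilbert space. Suppose that $K_{i,1}\subset K_{i,2}\subset\dots\subset K_i$ are finite-dimensional convex compact sets whose union is dense in $K_i$. Then $\V(K_{1,n},\dots,K_{k,n})\to\V(K_1,\dots,K_k)$.
\end{lm}

\begin{proof}
By continuity, the supremum defining $\V(K_1,\dots,K_k)$ may be taken over polytopes. The mixed volume of the convex hulls of finitely many points is a continuous function of their joint Gram matrix, since the points can be replaced by the columns of its square root. For large $n$, an arbitrarily small displacement moves the vertices of the $i$th polytope into $K_{i,n}$. Monotonicity finishes the proof.
\end{proof}

By Lemma \ref{approx}, the expansion
\begin{equation}\label{expand}
V_k\Big(\sum_j\lambda_jK_j\Big)=\sum_{j_1,\dots,j_k}\lambda_{j_1}\cdots\lambda_{j_k}\V(K_{j_1},\dots,K_{j_k}),\qquad\lambda_j>0,
\end{equation}
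remains valid for convex compact sets in a Hilbert space.

\subsection{Localization on walls}
Let $d\ge2$, and let $\mathcal A$ be a finite family of linear hyperplanes in $\R^d$ with intersection $\{0\}$. It partitions $\R^d$ into relatively open convex cones, called \textit{cells}. The cells of dimension $d-1$ are called \textit{walls}. We say that a polytope $Q$ is \textit{adapted} if $(q-q')^\perp\in\mathcal A$ for any two distinct vertices $q,q'$ of $Q$.

For an adapted polytope, the face $Q^u$ is the same for all $u$ in a cell $\tau$. We denote it by $Q^\tau$. It lies in a translate of $\tau^\perp$. In particular, for a wall $w$ the face $Q^w$ is a segment or a point, and we write $|Q^w|$ for its length.

\begin{lm}\label{walls}
There are real functions $\Phi_w$, indexed by the walls, such that for all adapted polytopes
\[
\V_d(Q_1,\dots,Q_d)=\sum_w|Q_d^w|\;\Phi_w(Q_1,\dots,Q_{d-1}),
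\]
and $\Phi_w(Q_1,\dots,Q_{d-1})$ depends only on the restrictions of $h_{Q_1},\dots,h_{Q_{d-1}}$ to $w$.
\end{lm}

\begin{proof}
We iterate \eqref{rec}. For a cell $\tau$ of dimension $j\le d-1$ put
\[
\mu(\tau)=(d-j)!\,\V_{d-j}(Q_{j+1}^\tau,\dots,Q_d^\tau),
\]
the faces being projected to $\tau^\perp$. Then $\mu(\{0\})=d!\,\V_d(Q_1,\dots,Q_d)$ and $\mu(w)=|Q_d^w|$.

Let $j\le d-2$. Write $\tau\prec\tau'$ if $\tau'$ is a cell of dimension $j+1$ whose closure contains $\tau$. Let $u=u(\tau,\tau')$ be the unit vector in $\lin\tau'\cap\tau^\perp$ pointing to the side of $\tau'$. For $v\in\tau$ and small $\varepsilon>0$ we have $v+\varepsilon u\in\tau'$, so $(Q_i^\tau)^u=Q_i^{\tau'}$.

The vectors $u(\tau,\tau')$ generate the one-dimensional cells into which $\tau^\perp$ is cut by the hyperplanes of $\mathcal A$ containing $\tau$. Every vector that contributes to \eqref{rec} for $\mu(\tau)$ is among them. Indeed, such a vector is orthogonal to $d-j-1$ linearly independent differences of vertices of the faces $Q_i^\tau$, and each of these differences defines a hyperplane of $\mathcal A$ containing $\tau$. Hence
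\[
\mu(\tau)=\sum_{\tau'\succ\tau}\langle q_{\tau'},u(\tau,\tau')\rangle\,\mu(\tau'),
\]
where $q_{\tau'}$ is any point of $Q_{j+1}^{\tau'}$. This gives the required formula with
\[
\Phi_w=\frac1{d!}\sum_{\{0\}=\tau_0\prec\dots\prec\tau_{d-1}=w}\ \prod_{j=1}^{d-1}\langle q_j,u(\tau_{j-1},\tau_j)\rangle,
\]
where we may choose $q_j\in Q_j^w\subset Q_j^{\tau_j}$. All the vectors $u(\tau_{j-1},\tau_j)$ lie in $\lin w$. On that space, $\langle q_j,\cdot\rangle$ is the linear extension of the restriction of $h_{Q_j}$ to $w$.
\end{proof}

\subsection{Shortening of intervals}\label{short}
To treat intervals and circular arcs together, we work on a periodic time axis. Until the end of Section \ref{secwalk}, all intervals have integer endpoints. For intervals $I_i\subset\R$, let $P_n(I_1,\dots,I_k)$ be the polymatroid of their images in $\R/n\Z$. It equals $P(I_1,\dots,I_k)$ if all $I_i$ lie in one interval of length $n$. For $n=0$ all ranks are taken to be zero.

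Fix integers $1\le\ell\le m\le n$. Divide the axis into \textit{windows} $[in,in+m]$ and \textit{gaps} $[in+m,(i+1)n]$, $i\in\Z$. The \textit{shortened axis} is divided in the same way, with $n-\ell$ and $m-\ell$ in place of $n$ and $m$. Thus the gaps keep their length.

An interval $J$ with $|J|\ge m$ meets each window in an initial segment, in a final segment, or not at all. We define the interval $J^\ell$ of the shortened axis by two rules:
\begin{enumerate}
\item the part of $J$ in a gap is translated to the corresponding gap;
\item an initial (final) segment of a window, of length $c$, is replaced by the initial (final) segment of length $\min(c,m-\ell)$ of the corresponding window.
\end{enumerate}
Explicitly, $[a,b]^\ell=[\varphi(a),\psi(b)]$, where
\[
\varphi(j)=\max(j-\ell,0),\qquad \psi(j)=\max\big(j-\ell,\min(j,m-\ell)\big),\qquad 0\le j\le n,
\]
and both functions increase by $n-\ell$ when $j$ increases by $n$.

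This operation produces the sections of the polymatroid.

\begin{lm}\label{slice}
Let $I_k=[0,m]$ and $|I_i|\ge m$ for $i<k$. Then
\[
(t_1,\dots,t_{k-1},\ell)\in P_n(I_1,\dots,I_k)\iff(t_1,\dots,t_{k-1})\in P_{n-\ell}(I_1^\ell,\dots,I_{k-1}^\ell).
\]
\end{lm}

\begin{proof}
Let $r$ and $r^\ell$ be the two rank functions, and let $A\subset[k-1]$. Denote by $g$ the length covered in the gap, modulo $n$, by the intervals $I_i$, $i\in A$. Let $c_1$ and $c_2$ be the largest lengths of the initial and of the final segments in which these intervals meet the windows (zero if there are none). Then
\[
r(A)=g+\min(c_1+c_2,m),\qquad r(A\cup\{k\})=g+m,\qquad r^\ell(A)=g+\min(c_1+c_2,m-\ell).
\]
Hence $r^\ell(A)=\min\big(r(A),\,r(A\cup\{k\})-\ell\big)$, which is the assertion.
\end{proof}

\section{Proof of Theorem \ref{walk}}\label{secwalk}

Fix vectors $v_1,\dots,v_n\in\R^d$, and let $\sigma$ be a uniformly distributed permutation of $[n]$. Let $(S_j)_{j\in\Z}$, $S_0=0$, be the walk whose steps $v_{\sigma(1)},\dots,v_{\sigma(n)}$ are repeated periodically. Put $C_J=\conv\{S_j\colon j\in J\cap\Z\}$.

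For $1\le\ell\le n$, let $S^\ell$ be the walk obtained by periodic repetition of only the first $n-\ell$ steps; for $\ell=n$ it consists of the point $S^\ell_0=0$. Let $y_\ell=S_n-S_{n-\ell}$ be the sum of the last $\ell$ steps. In the setting of Subsection \ref{short}, put
\[
C_J^\ell=\conv\{S_j^\ell\colon j\in J^\ell\cap\Z\}.
\]

\begin{st}\label{step}
Let $1\le m\le n$, and let $I_1,\dots,I_{k-1}$ have lengths at least $m$. Then
\begin{equation}\label{stepeq}
\E\V_d(C_{I_1},\dots,C_{I_{k-1}},\LL,C_{[0,m]})=\sum_{\ell=1}^m\frac1\ell\,\E\V_d(C^\ell_{I_1},\dots,C^\ell_{I_{k-1}},\LL,[0,y_\ell]).
\end{equation}
\end{st}

\begin{proof}
We may assume $d\ge2$: by \eqref{proj}, we can pass to $\R^{d+1}$ and add an orthogonal segment to $\LL$. Both sides are continuous in $v_1,\dots,v_n$ and $\LL$. So we may also assume that $\LL$ consists of polytopes, and that the sums $v_U=\sum_{i\in U}v_i$, $\varnothing\ne U\subset[n]$, are non-zero and pairwise non-parallel.

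Choose $\mathcal A$ so that it contains all the hyperplanes $v_U^\perp$, and so that the finitely many polytopes occurring in \eqref{stepeq} are adapted. We expand both sides by Lemma \ref{walls} and show that each wall $w$ contributes equally to them.

There is at most one non-empty $U$ with $v_U\perp w$. For every other non-empty $U'$, the function $\langle v_{U'},\cdot\rangle$ has a constant non-zero sign on $w$. If there is no such $U$, or if $\#U>m$, then $w$ contributes to neither side. Suppose that $U$ exists and $\ell:=\#U\le m$.

The face $[0,y_{\ell'}]^w$ has positive length only if $\ell'=\ell$ and the last $\ell$ values of $\sigma$ form $U$. In that case $C^\ell_J=C_J^\ell(\sigma')$ is determined by the ordering $\sigma'$ of $[n]\setminus U$ given by the first $n-\ell$ values. Each $\sigma'$ arises from $\ell!$ permutations. Therefore the contribution of $w$ to the right-hand side is
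\begin{equation}\label{contrib}
\frac{(\ell-1)!}{n!}\,|v_U|\sum_{\sigma'}\Phi_w\big(C^\ell_{I_1}(\sigma'),\dots,C^\ell_{I_{k-1}}(\sigma'),\LL\big).
\end{equation}
We now turn to the left-hand side.

\smallskip
\textbf{Step 1. Counting the permutations.} This step is the classical cyclic shift argument \cite{Sp}, combined with cutting out an edge as in \cite{AP}.

Take $u\in w$ and put $z_j=\langle S_j,u\rangle$. For $0\le i<j\le n$, the sign of $z_j-z_i$ does not depend on $u$, and $z_i=z_j$ exactly when $\{\sigma(i+1),\dots,\sigma(j)\}=U$. So the face $C_{[0,m]}^w$ is a point unless the maximum of $z$ on $[0,m]$ is attained at exactly two times $\nu$ and $\nu+\ell$, with the steps between them indexed by $U$. We call such $\sigma$ \textit{good}. For a good $\sigma$ the face has length $|v_U|$.

Cut the block $U$ out of a good $\sigma$. We get an ordering $\sigma'$ of $[n]\setminus U$, and an ordering $\rho$ of $U$ whose proper partial sums all have negative inner product with $u$. Let $z'_j$ be the inner products of $u$ with the periodic walk generated by $\sigma'$. Then
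\begin{equation}\label{zz}
z_j=z'_j\quad(0\le j\le\nu),\qquad z_j=z'_{j-\ell}\quad(\nu+\ell\le j\le n),
\end{equation}
and $\nu$ is the unique maximum point of $z'$ on $[0,m-\ell]$.

Conversely, for every $\sigma'$ the sequence $z'$ has a unique maximum point on $[0,m-\ell]$. Inserting there any $\rho$ as above gives a good permutation. So good permutations are in bijection with the pairs $(\sigma',\rho)$.

Among the $\ell$ cyclic shifts of an ordering of $U$, exactly one has the property required of $\rho$, namely the one that starts at the maximum of the partial sums. Thus every $\sigma'$ corresponds to $(\ell-1)!$ good permutations.

\smallskip
\textbf{Step 2. The other hulls.} We claim that for every good $\sigma$ and every $J$ with $|J|\ge m$,
\begin{equation}\label{max}
\max_{j\in J}z_j=\max_{j\in J^\ell}z'_j.
\end{equation}
We compare the maxima over the corresponding pieces in each gap and window. Since $\langle v_U,u\rangle=0$, the sequences $z$ and $z'$ gain the same amount over their respective periods. It is therefore enough to consider the gap $[m,n]$ and the window $[0,m]$. In the gap the values agree by \eqref{zz}.

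An initial segment $[0,b]$ of the window is replaced by $[0,\min(b,m-\ell)]$. If $b\le\nu$, the values agree by \eqref{zz}. If $b>\nu$, both segments contain $\nu$, and both maxima equal $z_\nu$.

A final segment $[a,m]$ is replaced by $[\max(a-\ell,0),m-\ell]$. If $a\ge\nu+\ell$, the values agree by \eqref{zz}. Otherwise the first segment contains $\nu+\ell$ and the second contains $\nu$, so both maxima again equal $z_\nu$. This proves \eqref{max}.

\smallskip
The bijection of Step 1 does not depend on $u\in w$. Hence \eqref{max} says that the support functions of $C_{I_i}(\sigma)$ and $C_{I_i}^\ell(\sigma')$ coincide on the whole wall $w$. By Lemma \ref{walls}, we may replace one by the other in $\Phi_w$. By Step 1, the contribution of $w$ to the left-hand side of \eqref{stepeq} is then also \eqref{contrib}.
\end{proof}

\begin{st}\label{periodic}
For the periodic walk $S$, formula \eqref{walkeq} holds with $P=P_n(I_1,\dots,I_k)$ in each of the following cases:
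\begin{enumerate}
\item[(a)] all $I_i$ lie in one interval of length $n$;
\item[(b)] the segment $[0,S_n]$, which is non-random, is a member of $\LL$.
\end{enumerate}
\end{st}

\begin{proof}
We use induction on $k$, for all $n$ and $\LL$ at once. If some $I_i$ is a point, both sides vanish. In case (b), an interval longer than $n$ may be replaced by one of length $n$. This changes neither $P_n$ nor the projection of the hull onto $S_n^\perp$, so by \eqref{proj} it changes neither side.

The joint distribution of sums over disjoint blocks of steps depends only on the sizes of the blocks. Hence both sides are symmetric in the intervals, and we may assume that $I_k$ is the shortest one. A common integer shift of the intervals amounts to a cyclic shift of $\sigma$ and a translation of the hulls. So we may assume that $I_k=[0,m]$ with $1\le m\le n$, and apply Statement \ref{step}. For $k=1$ this already gives the result.

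Let $k\ge2$, and consider the $\ell$th term of \eqref{stepeq}. If $\ell=n$, it vanishes, and $P_n\cap\N^k$ has no points with $\ell_k=n$. If $\ell<n$, condition on the set of the last $\ell$ values of $\sigma$. Then $y_\ell$ is fixed, and $S^\ell$ is a periodic walk with $n-\ell$ uniformly permuted steps. The induction hypothesis applies to $I_1^\ell,\dots,I_{k-1}^\ell$ and the list $(\LL,[0,y_\ell])$, for the following reasons.

In case (a), all $I_i$ lie in $[-p,n-p]$ for some $0\le p\le n-m$. Then all $I_i^\ell$ lie in $[\varphi(-p),\psi(n-p)]=[-p,n-\ell-p]$.

In case (b), the segments $[0,S_n]$ and $[0,S_n-y_\ell]=[0,S^\ell_{n-\ell}]$ have the same projection onto $y_\ell^\perp$. By \eqref{proj}, they are interchangeable in every mixed volume containing $[0,y_\ell]$.

Thus the $\ell$th term equals
\[
\sum\frac{\E\V_d([0,Y_1],\dots,[0,Y_{k-1}],[0,y_\ell],\LL)}{\ell_1\cdots\ell_{k-1}\,\ell},
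\]
where the sum runs over $P_{n-\ell}(I_1^\ell,\dots,I_{k-1}^\ell)\cap\N^{k-1}$. The $k$ blocks here are disjoint, so $y_\ell$ may be replaced by $Y_k$ with $\ell_k=\ell$. Summing over $\ell$ and using Lemma \ref{slice}, we obtain \eqref{walkeq}.
\end{proof}

We can now prove the theorem. An independent uniform permutation does not change the distribution of $(\xi_1,\dots,\xi_n)$. So it suffices to prove \eqref{walkeq} for uniformly permuted fixed vectors $v_1,\dots,v_n$, and then to integrate this identity between non-negative quantities. For intervals in $[0,n]$ this is case (a) of Statement \ref{periodic}.

For circular arcs we have $v_1+\dots+v_n=0$. Lift the arcs to intervals in $\R$, and the steps to $(v_i,1/n)\in\R^{d+1}$. The sum of the lifted steps is the last basis vector $e_{d+1}$. Apply case (b) in $\R^{d+1}$ with the list $(\LL,[0,e_{d+1}])$, and return to $\R^d$ by \eqref{proj}. \qed

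\section{Proofs of Theorems \ref{main}, \ref{bridge} and \ref{levy}}\label{seccont}

If one of the intervals is a point, both sides of each formula vanish, so we assume that all lengths are positive. In Theorems \ref{main} and \ref{levy} we may rescale time and assume that $I_i\subset[0,1]$. Let $n$ run over large powers of $2$. Denote by $I_{i,n}$ the largest subinterval (subarc) of $I_i$ with endpoints in $n^{-1}\Z$, and put $P^{(n)}=P(I_{1,n},\dots,I_{k,n})\subset P$.

The passage to the limit follows \cite{MW,BZ}.

\begin{lm}\label{riemann}
Let $f$ be continuous on $P$, and let $0\le f(t)\le C\sqrt{t_1\cdots t_k}$. Then
\begin{equation}\label{riem}
\sum_{\ell\in nP^{(n)}\cap\N^k}\frac{f(\ell/n)}{\ell_1\cdots\ell_k}\longrightarrow\int_P\frac{f(t)}{t_1\cdots t_k}\,dt<\infty.
\end{equation}
\end{lm}

\begin{proof}
For $t\in(0,\infty)^k$ put $t'_i=\lceil nt_i\rceil/n\ge t_i$. The sum is the integral over $t$ of the function $\one\{t'\in P^{(n)}\}f(t')/(t'_1\cdots t'_k)$. This function vanishes outside $P$ and is at most $C(t_1\cdots t_k)^{-1/2}$. The rank functions of $P^{(n)}$ converge to $r$, so in the interior of $P$ it converges to $f(t)/(t_1\cdots t_k)$. Dominated convergence applies.
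\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{bridge}]
Let $\gamma$ be either spiral, and put $v_j=\gamma(j/n)-\gamma((j-1)/n)$. These vectors lie in the $n$-dimensional space of functions that are constant on the intervals $((j-1)/n,j/n)$. Every permutation of the $v_j$ is induced by a linear isometry of that space. For the bridge spiral their sum is zero.

Apply Theorem \ref{walk} to the uniformly permuted $v_j$, with $d=n$ and $\LL=(B^d,\dots,B^d)$, and normalize as in \eqref{def}. By isometry invariance, the expectations can be dropped. The left-hand side is the mixed volume of the polytopes $\conv\gamma(I_{i,n}\cap n^{-1}\Z)$. By Lemma \ref{approx}, it converges to the mixed volume we want to compute.

On the right-hand side, $k!\,\V([0,Y_1],\dots,[0,Y_k])$ is the square root of the Gram determinant of $Y_1,\dots,Y_k$. With $t=\ell/n$, the Gram matrix is $\mathrm{diag}(t)$ for the Wiener spiral and $\mathrm{diag}(t)-tt^{\top}$ for the bridge spiral. The determinants are $t_1\cdots t_k$ and $t_1\cdots t_k(1-\sum_i t_i)$. By Lemma \ref{riemann}, the two limits are
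\begin{equation}\label{overP}
\frac1{k!}\int_P\frac{dt}{\sqrt{t_1\cdots t_k}}\qquad\text{and}\qquad\frac1{k!}\int_P\sqrt{\frac{1-t_1-\dots-t_k}{t_1\cdots t_k}}\,dt.
\end{equation}
Substitute $t_i=x_i^2$. The resulting factor $2^k$ accounts for the $2^k$ orthants of $D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{extr}]
We have $\max_{i\in A}|I_i|\le r(A)\le\sum_{i\in A}|I_i|$. Equality holds on the left for all non-empty $A$ exactly for chains, and on the right exactly for intervals with disjoint interiors. Moreover, $r(A)=\max_{t\in P}\sum_{i\in A}t_i$. The maximum is attained when $t_i=0$ for $i\notin A$ and, for $i\in A$, $t_i$ is the length of the part of $I_i$ not covered by the $I_j$ with $j\in A$, $j<i$. Hence two different rank functions $r_1\le r_2$ give strictly nested $k$-dimensional polytopes. The first integral in \eqref{overP} is then strictly smaller for $r_1$.
\end{proof}

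\begin{proof}[Proof of Theorem \ref{levy}]
Apply Theorem \ref{walk} to $S_j=X(j/n)$. The process is right-continuous, and it is almost surely continuous at the right endpoints of the $I_i$. So the discrete hulls increase and converge to $Z_{I_i}$ almost surely. By monotone convergence, the left-hand side of \eqref{walkeq} tends to $\E\V_d(Z_{I_1},\dots,Z_{I_k},\LL)$.

The right-hand side is the sum in \eqref{riem} with
\[
f(t)=\E\V_d([0,X_1(t_1)],\dots,[0,X_k(t_k)],\LL).
\]
The process $X$ is the sum of a square-integrable L\'evy martingale, a drift, and a compound Poisson process with integrable jumps. Hence $\E|X(t)-X(s)|\le C\sqrt{|t-s|}$ on $[0,1]$. The function $\V_d([0,y_1],\dots,[0,y_k],\LL)$ is a seminorm in each $y_i$ and is at most $C'|y_1|\cdots|y_k|$. By independence of the $X_i$, it follows that $f$ satisfies the assumptions of Lemma \ref{riemann}. This proves the first formula.

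In the strictly stable case $f(t)=(t_1\cdots t_k)^{1/\alpha}f(1,\dots,1)$, and we substitute $t_i=|x_i|^\alpha$.
\end{proof}

\section{Proof of Theorem \ref{band}}\label{secband}

We enclose $M=M(F,G)$ between two Minkowski sums of the sets $K_I$. Let $h=c/N$ and $\Delta_j=[(j-1)h,jh]$, $j\in[N]$. Put
\[
I_j^+=[a(jh),\,b((j-1)h)],\qquad I_j^-=[a((j-1)h),\,b(jh)],
\]
where the second interval may be empty. Since $a$ and $b$ are non-increasing, $I_j^-\subset I(y)\subset I_j^+$ for $y\in\Delta_j$.

Every $g\in M$ equals $\int_0^c\one_{[0,t(y)]}\,dy$ with $t(y)=|\{g>y\}|\in I(y)$. Therefore
\[
M\subset\sum_jhK_{I_j^+}.
\]
On the other hand, every element of $K_{I_j^-}$ is non-increasing and lies between $\one_{[0,a(y)]}$ and $\one_{[0,b(y)]}$ for all $y\in\Delta_j$. Integrating over $y$ gives
\[
\sum_{j\colon I_j^-\ne\varnothing}hK_{I_j^-}+\sum_{j\colon I_j^-=\varnothing}\int_{\Delta_j}\one_{[0,a(y)]}\,dy\ \subset\ M,
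\]
where the second sum is a single point.

By \eqref{expand} and Theorem \ref{main}, $V_k(M)$ lies between the two integrals obtained from the right-hand side of \eqref{bandeq} by replacing $I(y)$, $y\in\Delta_j$, with $I_j^-$ and with $I_j^+$. Here the integrand is zero if one of the intervals is empty. The function $\Vol_k(D)$ is continuous in the endpoints and is at most $2^k\prod_i|I_i|^{1/2}$. The functions $a$ and $b$ are continuous outside a countable set. By dominated convergence, both integrals tend to the right-hand side of \eqref{bandeq} as $N\to\infty$.

Now let $F=0$, $G(t)=p+q(1-t)$ and $c=p+q$. Then $I(y)=[0,1]$ for $y<p$, and $I(y)=[0,\theta]$ with $\theta=1-(y-p)/q$ for $p<y<c$. All the sets $D$ lie in $B^k$. We fix $x\in B^k$ and find the measure of those $y$ for which $x\in D(I(y_1),\dots,I(y_k))$.

Let $A=\{i\colon y_i>p\}$. The constraints involving an index outside $A$ hold automatically. The remaining ones say that
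\[
\chi(t):=\sum_{i\in A}x_i^2\,\one\{\theta_i\le t\}\le t\qquad\text{for all }t\in[0,1].
\]
We use the ballot theorem of Tak\'acs \cite{T}: a non-decreasing step process on $[0,1]$ with exchangeable increments, $\chi(0)=0$ and $\chi(1)=s\le1$ satisfies $\chi(t)\le t$ for all $t$ with probability $1-s$. For independent uniform $\theta_i$, it shows that the required measure is
\[
\sum_{A\subset[k]}p^{k-\#A}q^{\#A}\Big(1-\sum_{i\in A}x_i^2\Big)=(p+q)^k-q(p+q)^{k-1}|x|^2.
\]
Since $\int_{B^k}|x|^2dx=k\kappa_k/(k+2)$, integration over $x$ gives \eqref{linear}. \qed

\begin{thebibliography}{99}

\bibitem{AP} J. Abramson and J. Pitman. Concave majorants of random walks and related Poisson processes. \textit{Combin. Probab. Comput.}, 20:651--682, 2011.

\bibitem{BB} O. Barndorff-Nielsen and G. Baxter. Combinatorial lemmas in higher dimensions. \textit{Trans. Amer. Math. Soc.}, 108:313--325, 1963.

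\bibitem{BKMO} O. B\'enichou, P. L. Krapivsky, C. Mej\'ia-Monasterio, and G. Oshanin. Temporal correlations of the running maximum of a Brownian trajectory. \textit{Phys. Rev. Lett.}, 117:080601, 2016.

\bibitem{BZ} A. Bolotin and D. Zaporozhets. Expected mixed volumes of convex hulls of random walks and L\'evy processes. arXiv:2610.10228, 2026.

\bibitem{D} M. Dospolova. Mixed volume of infinite-dimensional convex compact sets. arXiv preprint, March 2023.

\bibitem{El} R. Eldan. Volumetric properties of the convex hull of an $n$-dimensional Brownian motion. \textit{Electron. J. Probab.}, 19, 2014.

\bibitem{G} F. Gao. The mean of a maximum likelihood estimator associated with the Brownian bridge. \textit{Electron. Commun. Probab.}, 8:1--5, 2003.

\bibitem{GV} F. Gao and R. A. Vitale. Intrinsic volumes of the Brownian motion body. \textit{Discrete Comput. Geom.}, 26:41--50, 2001.

\bibitem{KZ} Z. Kabluchko and D. Zaporozhets. Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls. \textit{Trans. Amer. Math. Soc.}, 368:8873--8899, 2016.

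\bibitem{MW} I. Molchanov and F. Wespi. Convex hulls of L\'evy processes. \textit{Electron. Commun. Probab.}, 21, 2016.

\bibitem{PS} J. Pitman and R. P. Stanley. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \textit{Discrete Comput. Geom.}, 27:603--634, 2002.

\bibitem{P} A. Postnikov. Permutohedra, associahedra, and beyond. \textit{Int. Math. Res. Not.}, (6):1026--1106, 2009.

\bibitem{S} R. Schneider. \textit{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{Sp} F. Spitzer. A combinatorial lemma and its application to probability theory. \textit{Trans. Amer. Math. Soc.}, 82:323--339, 1956.

\bibitem{SW} F. Spitzer and H. Widom. The circumference of a convex polygon. \textit{Proc. Amer. Math. Soc.}, 12:506--509, 1961.

\bibitem{T} L. Tak\'acs. \textit{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.

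\bibitem{VZ} V. Vysotsky and D. Zaporozhets. Convex hulls of multidimensional random walks. \textit{Trans. Amer. Math. Soc.}, 370:7985--8012, 2018.

\end{thebibliography}

\end{document}
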